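# The Affinity Limit of Subspace Clustering via Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

The question of how close subspaces can be before thresholding-based subspace clustering (TSC) fails to separate them is considered. Heckel and Bölcskei proved that TSC segments $N$ random points exactly if the affinity between the subspaces is at most $1/(15\log N)$. We find the true limit for two $d$-dimensional subspaces with $n$ points each, when the number of neighbors is proportional to $n$ and $n$ is at least polynomial in $d$. If $\mathrm{aff}^2\le 1-(4+\epsilon)/d$, every point is clustered correctly, even if the subspaces intersect and almost half of the edges are false. At $\mathrm{aff}^2=1-(4-\epsilon)/d$ there are non-intersecting subspaces on which TSC is asymptotically no better than guessing. More precisely, the clustering error drops from $1/2$ to $0$ as $\sum_i\sin^2\theta_i/(1+\cos^2\theta_i)$ crosses $2$, where the $\theta_i$ are the principal angles. We also show that, for arbitrary dimensions and cluster sizes, the original condition cannot be improved by more than a constant factor.

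## 1 Introduction

High-dimensional data often lie near a union of low-dimensional subspaces. Subspace clustering asks for the partition $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_L$ of $N$ points in $\mathbb R^m$, where $\mathcal X_\ell$ consists of $n_\ell$ points from an unknown $d_\ell$-dimensional subspace $S_\ell$. The TSC algorithm of Heckel and Bölcskei [1] joins each point to the $q$ points most correlated with it and passes the resulting graph to spectral clustering.

The analysis in [1] rests on the absence of false connections, i.e., of edges between different $\mathcal X_\ell$. It gives exact segmentation with high probability [1, Thm. 2] if

$$18(12\pi)^{d_{\max}-1}\log n_{\max}\le q\le \frac{n_{\min}}6\tag{1}$$

and

$$\max_{k\ne\ell}\mathrm{aff}(S_k,S_\ell)\le\frac1{15\log N}.\tag{2}$$

The experiments in [1, Sec. 8.1] show that the spectral step can tolerate false connections. To decide how far (2) can be improved, one therefore has to analyze this step itself.

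**Contributions:** We consider the setting of the experiment in [1, Sec. 8.1.1]: two subspaces of equal dimension, equal cluster sizes, and $q$ a fixed fraction of the cluster size. We find a sharp threshold in terms of the principal angles, and deduce that the best possible right hand side of (2) in this setting is $1-(2+o(1))/d$. In particular, it does not depend on $N$. We then construct three unbalanced clusters that satisfy (1), have affinity at most $48/\log N$, and are not segmented correctly.

**Relation to previous work:** The absence of false connections also underlies the analysis of sparse subspace clustering (SSC) in [2, 3] and of the modified TSC algorithm in [4]. The closest work that dispenses with it is by Li and Gu [5], who bound the fraction of misclassified points for two subspaces and a graph with one global threshold. Wang et al. [6] use such a graph to initialize the $K$-subspaces algorithm. Kammoun and Couillet [7] study smooth kernels with sample size proportional to the dimension, and García Trillos et al. [8] treat intersecting manifolds with shrinking neighborhoods.

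Several ideas below are borrowed. Nadler and Galun [9] observed that spectral clustering fails when variation within a cluster is cheaper than the cut between clusters. Both of our negative results are of this type. Exact recovery through entrywise control of an eigenvector is known for block models [10]. We also use low-degree approximation of inner product kernels [11, 12], comparison with a limiting operator [13], Pollard's consistency argument for $k$-means [14], and integration by parts as in Malliavin calculus. The main new ingredient is Lemma 2, which bounds the limiting eigenfunction from below all the way up to the intersection of the subspaces.

**Outline of the paper:** Section 2 recalls the algorithm. Section 3 contains the results for two subspaces, and Section 4 treats unbalanced data. Section 5 compares our results with earlier guarantees. The proofs are in the appendices.

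**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the operator norm of a linear or multilinear map. For functions on $\mathbb S^{d-1}$, $\mathbb E$ and $\|\cdot\|_p$ refer to the uniform distribution. If two subspaces have principal angles $\theta_1,\dots,\theta_d$, their affinity is given by $\mathrm{aff}^2=d^{-1}\sum_i\cos^2\theta_i$. The clustering error CE is the fraction of misclassified points under the best labeling of the clusters.

## 2 The TSC algorithm

As in [1], the points of $\mathcal X_\ell$ are uniform on the unit sphere of $S_\ell$, and all points are independent. The algorithm is given $q$ and the correct $L$.

**Step 1:** For each $j$, let $\mathcal T_j$ consist of the $q$ indices $i\ne j$ with the largest $|\langle x_i,x_j\rangle|$.

**Step 2:** Set $Z_{ij}=\exp(-2\arccos|\langle x_i,x_j\rangle|)$ for $i\in\mathcal T_j$, and $Z_{ij}=0$ otherwise.

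**Step 3:** Set $A=Z+Z^T$, and let $\hat D$ be the diagonal matrix of its row sums.

**Step 4:** Apply normalized spectral clustering [15]. That is, take orthonormal eigenvectors $\hat u_1\propto\hat D^{1/2}\mathbf 1,\hat u_2,\dots,\hat u_L$ for the $L$ largest eigenvalues of $\hat M=\hat D^{-1/2}A\hat D^{-1/2}$. Normalize the nonzero rows of $[\hat u_1\cdots\hat u_L]$, find optimal $L$-means centers, and assign each row to the nearest center.

For $L=2$, the normalized rows are $Y(\hat f_i)$, where

$$Y(z)=\frac{(1,z)}{\sqrt{1+z^2}},\qquad \hat f_i=\frac{\hat u_{2,i}}{\hat u_{1,i}}.$$

## 3 Performance results for two subspaces

Throughout this section, $L=2$, $d_1=d_2=d$, $n_1=n_2=n$, and $\alpha_0n\le q\le n/6$. The numbers $\alpha_0>0$ and $\epsilon\in(0,1]$ are fixed, and the constants $d_0$ and $C$ depend on them only. Set

$$s_i=\sin^2\theta_i,\qquad r=\sum_is_i=d(1-\mathrm{aff}^2),\qquad \Lambda=\sum_i\frac{s_i}{2-s_i},$$

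so that $r/2\le\Lambda\le r$. Our first main result locates the threshold.

**Theorem 1.** *Suppose that $d\ge d_0$ and $n\ge d^{10}$. The following hold with probability at least $1-1/n$.*

*(a) If $\Lambda\ge2+\epsilon$, then $\mathrm{CE}\le d^4\sqrt{(\log n)/n}$.*

*(b) If $\Lambda\le2-\epsilon$, then $\mathrm{CE}\ge\frac12-Cd^{-1/5}$.*

The threshold does not depend on $q/n$. The failure in (b) is not caused by $2$-means, as the proof applies to every partition obtained by thresholding $\hat f$. We next turn to exact segmentation.

**Theorem 2.** *Suppose that $d\ge d_0$ and $n\ge d^{50}$. If*

$$\mathrm{aff}^2(S_1,S_2)\le1-\frac{4+\epsilon}{d},\tag{3}$$

*then $\mathrm{CE}=0$ with probability at least $1-n^{-1/25}$.*

The constant $4$ is best possible.

**Corollary 1.** *Suppose that $d\ge d_0$ and $n\ge d^{10}$. Let all principal angles be equal, with $\mathrm{aff}^2(S_1,S_2)=1-(4-\epsilon)/d$. Then $S_1\cap S_2=\{0\}$, and $\mathrm{CE}\ge\frac12-Cd^{-1/5}$ with probability at least $1-1/n$.*

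Condition (3) allows the subspaces to share all but five dimensions, and it puts no upper bound on $n$. It is argued in [1, Sec. 3] that the affinity condition should tighten with $N$, because some point eventually falls close to the intersection. For a balanced pair this effect is too slow to matter. For fixed $d$, the smallest squared distance of a point to the other subspace is at least of order $n^{-2/5}$, while the entries of the eigenvector fluctuate by about $n^{-1/2}$.

Theorem 1 also shows that performance is not monotone in the affinity. Subspaces that share $d-3$ dimensions and are otherwise orthogonal have $r=\Lambda=3$ and are clustered with vanishing error. The non-intersecting pair of Corollary 1 with $r=3.9$ has smaller affinity, and TSC fails on it.

The following heuristic explains the constant. Take equal angles and $q=\alpha n$. Neighbors have correlation above $\tau/\sqrt d$ for a constant $\tau$. Set $\beta=\tau\varphi(\tau)$, with $\varphi$ the standard normal density. Inner products across the subspaces have variance smaller by the factor $1-r/d$, so the label vector is an approximate eigenvector of the random walk with eigenvalue $\beta r/(\alpha d)$. A traceless quadratic form, taken to be the same on both subspaces, has eigenvalue about $4\beta/(\alpha d)$ and says nothing about the labels. The labels win if $r>4$.

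## 4 Impact of unbalanced data

Theorem 2 of [1] allows arbitrary $L$, $d_\ell$, and $n_\ell$. In that generality its affinity condition has the right order.

**Theorem 3.** *There is a sequence of problem instances with $L=3$ and $N\to\infty$ that satisfy (1) and*

$$\max_{k\ne\ell}\mathrm{aff}(S_k,S_\ell)\le\frac{48}{\log N},$$

*and on which the probability that TSC segments $\mathcal X$ correctly tends to zero.*

The example contains a densely sampled plane. Its graph has eigenvalues so close to $1$ that a single false connection between the other two clusters causes an error.

## 5 Comparison with earlier guarantees

Conditions (1) and (2) together force $\mathrm{aff}\le1/(15d_{\max})$, whereas intersecting subspaces have $\mathrm{aff}\ge d_{\max}^{-1/2}$. For intersecting subspaces, [1] thus guarantees the absence of false connections but not exact segmentation. The error bound in [5] is of order $\log N/((1-\mathrm{aff}^2)^2d)$ for $N\ge d$. It is informative only if $1-\mathrm{aff}^2\gg\sqrt{(\log N)/d}$. Theorem 2 gives zero error down to $1-\mathrm{aff}^2=(4+\epsilon)/d$, although it needs more points. We have not optimized the exponents $10$ and $50$.

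The limit in Corollary 1 belongs to TSC and not to the clustering problem. Those subspaces are independent, so SSC has no false connections on them [2]. A lower bound on $q/n$ is needed in Corollary 1, since TSC succeeds on any fixed non-intersecting pair if, say, $q=\lfloor\sqrt n\rfloor$ and $n\to\infty$ [1, Thm. 1]. We do not determine the sharp threshold for noisy data, for $q=o(n)$, or for $L\ge3$ balanced clusters.

## Appendix A: Proof of Theorem 1

The constants $c,C>0$, and those in $O(\cdot)$, depend on $\alpha_0$ and $\epsilon$ only, and $d$ is sufficiently large. A subscript indicates a further dependence. Set $\alpha=q/n$, $\rho=\sqrt{(\log n)/n}$, and $\eta=d^4\rho$. Since $n\ge d^{10}$, we have $\eta=O(\sqrt{\log d}/d)$. Facts D1–D4 are stated in Appendix D.

We represent points by their coordinates $a,b\in\mathbb S^{d-1}$ in principal bases. Inner products are $a^Tb$ within a subspace and $a^TRb$ across, where $R=\mathrm{diag}(\cos\theta_i)$. Set $R_0=I$, $R_1=R$, and $\Sigma=I-R^2$. The squared distance to the other subspace is $\delta(a)=a^T\Sigma a$. It satisfies

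$$\mathbb E\delta=r/d,\qquad \|\delta\|_4\le Cr/d,\qquad \mathrm{Var}\,\delta\le2r/d^2.$$

The variable $\zeta=\sqrt d\,b_1$ has density $\varphi_d(x)\propto(1-x^2/d)_+^{(d-3)/2}$. For fixed $j$,

$$|\varphi_d^{(j)}(x)-\varphi^{(j)}(x)|\le C_jd^{-1}e^{-x^2/4}.\tag{4}$$

For $\delta\in[0,1]$, define $\tau(\delta)$ by

$$\mathrm P[|\zeta|\ge\tau]+\mathrm P[\sqrt{1-\delta}\,|\zeta|\ge\tau]=\alpha.\tag{5}$$

The first term lies in $[\alpha_0/2,1/6]$, so $1.9\le\tau^2\le C$. By (4) and implicit differentiation, the derivatives of $\tau$ of any fixed order are bounded. The limiting threshold at $a$ is $T(a)=\tau(\delta(a))/\sqrt d$.

We multiply all weights by $e^\pi$, which does not change $\hat M$. For $\ell\in\{0,1\}$, define

$$g(z,t)=e^{2\arcsin|z|}1\{|z|\ge t\},\qquad Z_\ell f(a)=\mathbb E_b[g(a^TR_\ell b,T(a))f(b)],$$

$$K_\ell=Z_\ell+Z_\ell^*,\qquad D=(K_0+K_1)1,\qquad P_\pm=D^{-1}(K_0\pm K_1).$$

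Note that $\alpha\le D\le4e^\pi$. The limiting random walk operator $P$ on $\Omega=\{1,2\}\times\mathbb S^{d-1}$ acts as $P_+$ on functions $(f,f)$ and as $P_-$ on functions $(f,-f)$. Both operators are compact and self-adjoint for the weight $D$, and commute with sign changes of coordinates. We call $f$ *normalized* if $\mathbb E[Df^2]=\mathbb ED$.

Let $\lambda_-$ be the largest eigenvalue of $P_-$, and let $\lambda_+$ be the second largest eigenvalue of $P_+$. The second eigenvalue of $P$ is $\lambda_2=\max(\lambda_-,\lambda_+)$. If $\Lambda>2$, let $\mu>4$ solve

$$\sum_i\frac{s_i}{\mu-2s_i}=1,\tag{6}$$

and set $p_i=s_i/(\mu-2s_i)\le1/2$ and $f^0(a)=d\sum_ip_ia_i^2$.

**Lemma 1.** *(a) If $\Lambda\ge2+\epsilon$, then $cr/d\le\lambda_-\le Cr/d$. Both $\lambda_+$ and the absolute values of the other eigenvalues of $P_-$ are at most $\lambda_--c/d$. With suitable sign, the normalized top eigenfunction $f_*$ of $P_-$ satisfies $\big\|f_*-f^0/\|f^0\|_2\big\|_2\le Cd^{-1/10}$.*

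*(b) If $\Lambda\le2-\epsilon$, then $\lambda_+\ge\max(\lambda_-,0)+c/d$. Let $\mathcal E$ be spanned by the eigenfunctions of $P_+$ with eigenvalue at least $\lambda_+/2$. Every $\phi\in\mathcal E$ is within $Cd^{-1/2}\|\phi\|_2$ of a quadratic form in $L^2$.*

**Lemma 2.** *If $\Lambda\ge2+\epsilon$, then $f_*(a)\ge c\,d\,\delta(a)/r$ for every $a\in\mathbb S^{d-1}$.*

**Lemma 3.** *Suppose that $\lambda_2\ge c/d$, and fix a small $\kappa>0$. With probability $1-O(n^{-2})$, there is a function $F$ on $\Omega$ with $\max_i|\hat f_i-F(x_i)|\le C_\kappa\eta$. It has mean $0$ and variance $1$ for the weight $D$, and lies in the span of the eigenfunctions of $P$ with eigenvalue at least $\lambda_2-\kappa/d$.*

**Lemma 4.** *Let $W\ge0$ satisfy $\mathbb E\psi(W)\le\int_0^\infty\psi(x)e^{-x}dx$ for all convex $\psi$, and set $\sigma^2=\mathbb EW^2$. The law of $Y(\pm W/\sigma)$, with an independent uniform sign, has the unique optimal pair of $2$-means centers $\mathbb EY(W/\sigma)$, $\mathbb EY(-W/\sigma)$.*

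We first deduce the theorem and then prove the lemmas.

**Part (a).** We need a small-ball estimate. Let $\xi\sim\mathcal N(0,I_d)$, and suppose that $r\ge k-1+\epsilon$ with $k\in\{3,5\}$. The direction of $\xi$ is independent of $|\xi|$, and $\mathrm P[|\xi|^2\le2d]\ge1/2$. Chernoff's bound thus gives

$$\mathrm P[d\,\delta\le ry]\le2\,\mathrm P[\xi^T\Sigma\xi\le2ry]\le2e\prod_i\Big(1+\frac{s_i}{ry}\Big)^{-1/2}.$$

The numbers $s_i/r$ sum to $1$ and are at most $1/r$. Their $k$th elementary symmetric polynomial is therefore at least $\frac1{k!}\prod_{j<k}(1-j/r)\ge c$. With Lemma 2, this yields

$$\mathrm P[f_*\le y]\le Cy^{k/2}.\tag{7}$$

As $r\ge\Lambda$, we may take $k=3$.

By Lemmas 1 and 3, up to a global sign, $\hat f_i=f_*(a_i)+O(\eta)$ on $\mathcal X_1$ and $\hat f_i=-f_*(a_i)+O(\eta)$ on $\mathcal X_2$. By Fact D3, the empirical distribution function of $f_*$ on each cluster is within $C\rho$ of the true one.

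Lemma 4 applies to $W=f^0(a)$ by Jensen's inequality. Indeed, $W$ is the conditional expectation of $\sum_ip_i\xi_i^2$ given $a=\xi/|\xi|$, the vector $p$ is a convex combination of vectors with two entries equal to $1/2$, and $(\xi_1^2+\xi_2^2)/2$ is standard exponential. By Lemma 1, the empirical law of the $Y(\hat f_i)$ is within $o(1)$ of the law in Lemma 4, in Wasserstein distance.

Let $c_\pm=\mathbb EY(\pm f_*)$, let $\hat c_\pm$ be the suitably labeled centers found in Step 4, and set $\Delta=\max|\hat c_\pm-c_\pm|$. The laws in Lemma 4 form a weakly compact family, because $\mathbb EW^3\le6$. Under weak convergence, the $2$-means cost converges uniformly in the centers. The uniqueness in Lemma 4 therefore implies that $\Delta\to0$ as $d\to\infty$, uniformly over all instances.

Next, for $z\ge0$,

$$|Y(z)-c_-|^2-|Y(z)-c_+|^2\ge cz/\sqrt{1+z^2},$$

and symmetrically for $z\le0$. Hence every misclassified point has $f_*(a_i)\le C(\Delta+\eta)$. By (7), the fraction of such points is at most $C(\Delta+\eta)^{3/2}+C\rho$. Optimal centers are the means of their clusters, so

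$$\Delta\le C\eta+C(\Delta+\eta)^{3/2}.$$

Since $\Delta+\eta\to0$, we get $\Delta\le C\eta$. We conclude that

$$\text{every misclassified point satisfies }f_*(a_i)\le C\eta.\tag{8}$$

Thus $\mathrm{CE}\le C\eta^{3/2}+C\rho\le\eta$.

**Part (b).** By Lemmas 1 and 3, $\hat f_i=\phi(a_i)+O(\eta)$ on both clusters, with the same $\phi\in\mathcal E$. Moreover, $\|\phi\|_2\le C$ and $\|\phi-y\|_2\ge c$ for all $y\in\mathbb R$. Constants are quadratic forms on the sphere. For every such $\phi$ and every $y$, Lemma 1(b), Chebyshev's inequality, and Fact D2 give

$$\mathrm P[|\phi-y|\le d^{-2/5}]\le Cd^{-1/5}.$$

The kernel of $P_+$ is bounded, so its Hilbert–Schmidt norm is bounded and $\dim\mathcal E\le Cd^2$. By Fact D3, on each cluster the empirical distribution functions of all members of $\mathcal E$ are within $Cd\rho$ of the true ones.

It follows that, for every interval $I$, the fractions of $\mathcal X_1$ and of $\mathcal X_2$ with $\hat f_i\in I$ differ by at most $Cd^{-1/5}$. Step 4 splits the half circle $Y(\mathbb R)$ by a line, so one of its two clusters has the form $\{i:\hat f_i\in I\}$. This proves (b). ∎

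### A.1 Proof of Lemma 1

**Step 1, expansion of $Z_\ell$.** Write $f=\sum_kf_k$, with $f_k$ a homogeneous harmonic polynomial of degree $k$, and set $v=R_\ell a$. By Fact D1,

$$Z_\ell f(a)=\sum_{k\text{ even}}\gamma_k(a)f_k(v/|v|),\qquad\sum_kN_k\gamma_k(a)^2\le Ce^{-c/|v|^2}\le C|v|^{12}.$$

Let $\mathcal R$ be the part with $k\ge6$. With $v'=R_\ell a'$, the kernel of $\mathcal R\mathcal R^*$ is

$$\sum_{k\ge6}N_k\gamma_k(a)\gamma_k(a')\,G_k\Big(\frac{v^Tv'}{|v||v'|}\Big).$$

By Cauchy–Schwarz and Fact D1, its absolute value is at most $C((a^TR_\ell^2a')^6+d^{-3})$. Its Hilbert–Schmidt norm is thus $O(d^{-3})$, and $\|\mathcal R\|\le Cd^{-3/2}$.

For $k\in\{2,4\}$, write $f_k(\xi)=\langle B,\xi^{\otimes k}\rangle$ with $B$ symmetric and traceless. Up to numerical factors, the Hermite coefficients of $f_k(R\xi)$ arise by contracting $B$ with $j\le k/2$ copies of $R^2$ and applying $R$ to the remaining indices. Since $B$ is traceless, each $R^2$ may be replaced by $-\Sigma$, and $\|\Sigma\|_F^2\le r$. Passing to the sphere by homogeneity, we get

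$$\|f_k(R_\ell\,\cdot)\|_2\le C(1+r)^{k/4}\|f_k\|_2.\tag{9}$$

As $N_4\ge cd^4$, the part with $k=4$ has norm $O((1+r)/d^2)$.

For $k\le2$, let $Q_\tau(u)=\mathrm P[\sqrt u\,|\xi_1|\ge\tau]$, so that $Q_\tau'(u)=\tau u^{-3/2}\varphi(\tau/\sqrt u)$. We use (4), the bound $e^{2\arcsin|z|}=1+O(|z|)$, and the identity $\mathbb E[(\xi_1^2-1)1\{|\xi_1|\ge x\}]=2x\varphi(x)$. Uniformly for $|v|\le1$ and $1\le\tau\le C$, they give

$$\mathbb E_b\big[g(v^Tb,\tau/\sqrt d)(f_0+f_2(b))\big]=\Gamma(|v|^2,\tau)f_0+\frac{2Q_\tau'(|v|^2)+O(d^{-1/2})}{d}f_2(v),\tag{10}$$

where

$$\Gamma(u,\tau)=2\int_\tau^{\sqrt d}e^{2\arcsin(y/\sqrt d)}\,u^{-1/2}\varphi_d(y/\sqrt u)\,dy.$$

By (4), $\Gamma$ has bounded first and second derivatives, $\Gamma=Q_\tau+O(d^{-1/2})$, and $\partial_u\Gamma=Q'_\tau+O(d^{-1/2})$.

The coefficient of $f_0$ in $Z_\ell f$ is $\Gamma_\ell=\Gamma(1-\ell\delta,\tau(\delta))$. It is a Lipschitz function of $\delta$, and $c\delta\le\Gamma_0-\Gamma_1\le C\delta$. With $\Pi$ the projection onto constants and $\bar D=\mathbb ED$, we obtain

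$$\|K_\ell-2(\mathbb E\Gamma_\ell)\Pi\|\le\frac{C\sqrt{1+r}}d,\qquad\|D-\bar D\|_2\le\frac{C\sqrt{1+r}}d.\tag{11}$$

**Step 2, the case $r>d^{1/5}$.** By (11), each of the operators $D^{-1/2}(K_0\pm K_1)D^{-1/2}$ is within $O(\sqrt r/d)$ of a rank-one operator with range spanned by $D^{-1/2}$. For the minus sign, the nonzero eigenvalue of that operator is of order $r/d$. This gives the eigenvalue bounds in (a) and $\|f_*-1\|_2\le Cr^{-1/2}$. By (6), $\mu\ge r$, so $\mathrm{Var}f^0\le2\sum_ip_i^2\le C/r$. This proves (a) in this case.

**Step 3, the operator $P_-$ for $r\le d^{1/5}$.** Let $\beta=Q'_{\tau(0)}(1)$. Expand the coefficients in (10) around $\delta=0$, and use (9), Hölder's inequality, and Fact D2. Up to an operator of norm $O((1+r)d^{-3/2})$, we find

$$Z_\ell f(a)=(\gamma+\beta_\ell\delta(a))f_0+\frac{2\beta}df_2(R_\ell a),\tag{12}$$

with constants $\gamma,\beta_0,\beta_1$ such that $\beta_0-\beta_1=\beta$.

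Identify $x+\sqrt{d(d+2)/2}\;a^TBa$, for $B$ symmetric and traceless, with the pair $(x,B)$. This is an isometry for the norm $(x^2+\|B\|_F^2)^{1/2}$. By (12), the operator $\frac d{2\beta}(K_0-K_1)$ is within $O(d^{-1/4})$ of the compression of

$$\mathcal B(x,B)=\big(rx+\sqrt2\,\mathrm{tr}(\Sigma B),\ \sqrt2\,x\Sigma+2(B-RBR)\big)$$

to traceless $B$, extended by zero on the other harmonics. Dropping the trace constraint costs a further $O(d^{-1/4})$, because $\mathcal B(0,I/\sqrt d)=(\sqrt2r,2\Sigma)/\sqrt d$.

The quadratic form of $\mathcal B$ is

$$\sum_is_i(x+\sqrt2B_{ii})^2+2\sum_{i\ne j}(1-\cos\theta_i\cos\theta_j)B_{ij}^2.$$

It is nonnegative, and it is at most $2\|B\|_F^2$ when $x=0$. So at most one eigenvalue exceeds $2$. Solving the eigenvalue equation shows that $\mu>2$ is an eigenvalue exactly when it satisfies (6). The eigenvector is then $(1,\sqrt2\,\mathrm{diag}(p))$, which corresponds to $f^0$ up to $O(d^{-1/2})$.

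The left side of (6) equals $\Lambda/2$ at $\mu=4$, and $(\mu-2s_i)/(4-2s_i)$ lies between $1$ and $(\mu-2)/2$. Hence the top eigenvalue of $\mathcal B$ is at least $4+\epsilon$ in case (a), and at most $4-\epsilon$ in case (b). In case (a), (6) also gives $r\le\mu\le r+2$.

Since $D$ is bounded, (11) gives $\|D-\bar D\|_4\le C(1+r)^{1/4}d^{-1/2}$. By Fact D2, the same bound holds for the norm of multiplication by $D^{-1/2}-\bar D^{-1/2}$ on quadratic forms. Consequently, with $\lambda_0=2\beta/(\bar Dd)$,

$$D^{-1/2}(K_0-K_1)D^{-1/2}=\lambda_0\big(\mathcal B+O(d^{-1/4})\big).\tag{13}$$

**Step 4, the operator $P_+$ for $r\le d^{1/5}$.** If $\mathbb Ef=0$ and $f_2$ corresponds to $B$, then (12) gives

$$\langle f,(K_0+K_1)f\rangle=\frac{2\beta}d\Big(2\,\mathrm{tr}(B^2+BRBR)+O(d^{-1/4})\|f\|_2^2\Big).\tag{14}$$

The first term in the parentheses is at most $4\|f_2\|_2^2$. From $\|f_2\|_2^4\le\mathbb E[Df^2]\,\mathbb E[f_2^2/D]$ we get $\|f_2\|_2^2\le(1+o(1))\mathbb E[Df^2]/\bar D$. The min–max principle now yields $\lambda_+\le(4+o(1))\lambda_0$.

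Conversely, take $f=a_ia_j$, where $s_i$ and $s_j$ are the two smallest squared sines. Both are $O(r/d)$. Since $D$ is even in each coordinate, $\mathbb E[Df]=0$, and (14) gives $\lambda_+\ge(4-o(1))\lambda_0$. Together with (13), this proves (a) and the eigenvalue bound in (b).

Finally, in case (b) we have $r<4$. By (12), $K_0+K_1$ is then within $O(d^{-3/2})$ of an operator whose range consists of quadratic forms. Every $\phi\in\mathcal E$ equals $P_+\psi$ for some $\psi$ with $\|\psi\|_2\le Cd\|\phi\|_2$. So $D\phi$ is within $Cd^{-1/2}\|\phi\|_2$ of a quadratic form. The bound on $\|D-\bar D\|_4$ gives the same for $\phi$. ∎

### A.2 Proof of Lemma 2

The $L^2$ estimate in Lemma 1 does not determine the sign of $f_*$ near the intersection. We strengthen it by means of derivative bounds that do not depend on $d$.

Extend functions on the sphere homogeneously of degree $0$, and set

$$\|f\|_{(j)}=\sum_{i\le j}d^{-i/2}\sup_{|b|=1}\|\nabla^if(b)\|.$$

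Derivatives of the highest order are understood in the weak sense. For $|v|\le1$ and $1/2\le t\le C$, let

$$H_f(v,t)=\mathbb E_b[g(v^Tb,t/\sqrt d)f(b)],\qquad H_f^*(v,t)=\mathbb E_b[g(v^Tb,tT(b))f(b)].$$

Then

$$K_\ell f(a)=H_f\big(R_\ell a,\tau(\delta(a))\big)+H_f^*(R_\ell a,1).\tag{15}$$

**Lemma 5.** *For fixed $j$ and large $d$, all derivatives of $H_f$ and $H_f^*$ in $(v,t)$ of order at most $j$ have norm at most $C_j\|f\|_{(j)}$.*

*Proof.* We treat $H_f^*$, since $H_f$ corresponds to constant $T$. By symmetry, it suffices to treat the part of the expectation where $v^Tb>0$.

Extend $T$ homogeneously of degree $1$. On the sphere, $\nabla\log T$ and its derivatives of any fixed order are bounded. Differentiating (5) gives $\nabla\log T(b)=M_bb$, where, with $\psi(x)=x\varphi_d(x)$,

$$M_b=(1-\omega)I+\frac{\omega}{|Rb|^2}R^2,\qquad\omega=\frac{\psi(\tau/|Rb|)}{\psi(\tau)+\psi(\tau/|Rb|)}.$$

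Here $1-\omega\ge c$ and $0\le\omega/|Rb|^2\le C$. The field $V=v-(v^Tb)\nabla\log T(b)$ is tangent to the sphere.

We first show that $V$ is rarely small. Suppose that $|V|\le x|v|$ with $x\le1/2$. Then $|v^Tb|\ge c|v|$, and $b$ is within $Cx$ of a point

$$\pm(y_1I+y_2R^2)^{-1}v/|v|,\qquad (y_1,y_2)\in[c,1]\times[0,C].$$

These points are covered by $Cx^{-2}$ balls of radius $x$. Hence $\mathrm P[|V|\le x|v|]\le Cx^{-2}(Cx)^{d-1}$, and so $\mathbb E(|v|/|V|)^k\le C_k$ for fixed $k$ and large $d$.

Let $\partial$ be the derivative in a unit direction $(e,e')$ of the variables $(v,t)$, and put

$$\Phi=\frac{v^Tb}{tT(b)},\qquad X=\big((e-e'v/t)^Tb\big)\frac V{|V|^2}.$$

Then $\partial\Phi=X\cdot\nabla_b\Phi$. If $G$ is smooth and $F$ vanishes near $\{V=0\}$, integration by parts on the sphere gives

$$\partial\,\mathbb E[G(\Phi)F]=\mathbb E[G(\Phi)\mathcal LF],\qquad\mathcal LF=\partial F-X\cdot\nabla_bF-F\,\mathrm{div}X.$$

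Call a function *tame* if it, and each of its derivatives of fixed order with respect to $\partial$ and $d^{-1/2}\nabla_b$, is bounded by a constant times a power of

$$\Xi=1+\sqrt d\,|e^Tb|+\sqrt d\,|v^Tb|+|V|^{-1}+(1-|v^Tb|)^{-1}.$$

The field $\sqrt d\,X$ is tame. So is $\mathrm{div}X$, because the only trace it contains comes from

$$\mathrm{div}V=-v^T\nabla\log T-d\,(v^Tb)\cdot d^{-1}\mathrm{tr}\nabla^2\log T.$$

Here $d^{-1}\mathrm{tr}\nabla^2\log T$ has bounded derivatives. The factor $d$ is absorbed by $v^Tb$ and the linear form in $X$.

Now take $F=e^{2\arcsin(v^Tb)}\chi(|V|^2/x^2)f(b)$, where $\chi$ is smooth, vanishes on $[0,1]$, and equals $1$ on $[2,\infty)$. The first two factors are tame, uniformly in $x\in(0,1)$. By Leibniz' rule, $|\mathcal L^jF|\le C_j\Xi^{C_j}\|f\|_{(j)}$.

If $0\le G\le1_{[1/2,\infty)}$, then $\mathbb EG(\Phi)\le e^{-c/|v|^2}$, while $\mathbb E\Xi^k\le C_k|v|^{-k}$. Cauchy–Schwarz gives $|\partial^j\mathbb E[G(\Phi)F]|\le C_j\|f\|_{(j)}$. Let $x\to0$, let $G$ decrease to $1_{[1,\infty)}$, and polarize. ∎

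We now prove Lemma 2. Let $f^{(l)}=(P_-/\lambda_-)^lf^0$. These functions are even in every coordinate. By Lemma 1, they satisfy $\|f^{(l)}-f^0\|_2\le Cd^{-1/10}$, and they converge in $L^2$ to a multiple of $f_*$ with factor in $[c,C]$. As $P_-$ has a bounded kernel, the convergence is uniform and $\|f^{(l)}\|_\infty\le Cd$.

Fix $j=44$. By (15) and Lemma 5, the derivatives of $D$ up to order $j$ are bounded, and those of $P_-f$ are at most $C\|f\|_{(j)}$. Fact D4 at scale $d^{-1/2}$ gives

$$\|f^{(l+1)}\|_{(j)}\le Cd+Cd^{1-j/2}\|f^{(l)}\|_{(j)}.$$

Since $\|f^0\|_{(j)}\le Cd$, induction yields $\|f^{(l)}\|_{(j)}\le Cd$ for all $l$.

Let $f=f^{(l)}$ and $\bar\tau=\tau(r/d)$, and define

$$U_\tau(v)=Q_\tau(|v|^2)+2Q'_\tau(|v|^2)\sum_ip_iv_i^2.$$

By (10), $H_{f^0}(v,\tau)=U_\tau(v)+O(d^{-1/2})$. By Chebyshev's inequality, $|\tau(\delta(b))-\bar\tau|\le d^{-1/3}$ outside an event of probability $O(d^{-1/3})$. The indicators in $H_f^*(v,1)$ and $H_f(v,\bar\tau)$ therefore differ with probability $O(d^{-1/3})$. By Cauchy–Schwarz, the two remainders

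$$H_f(\cdot,\tau)-U_\tau\qquad\text{and}\qquad H_f^*(\cdot,1)-U_{\bar\tau}$$

are $O(d^{-1/10})$ on the unit ball. Their $j$th derivatives are $O(d)$ by Lemma 5. Fact D4 with $h=d^{-1/40}$ shows that their second derivatives are $O(d^{-1/20})$. The remainders are even in each $v_i$, so their derivatives with respect to $v_i^2$ are $O(d^{-1/20})$ as well.

For the main term, set $u=|v|^2$. Using $\tau^2\ge1.9$ and $p_k\le1/2$, we get

$$\frac{\partial U_\tau}{\partial(v_i^2)}=Q'_\tau(u)\Big[1+2p_i+\Big(\frac{\tau^2}u-3\Big)\frac{\sum_kp_kv_k^2}u\Big]\ge0.45\,Q'_\tau(u).$$

Integrate along the path $v_i=a_i\sqrt{1-xs_i}$, $0\le x\le1$, which leads from $a$ to $Ra$. Since $Q_\tau(1)-Q_\tau(1-\delta)\ge c\delta$, equation (15) gives

$$\lambda_-D(a)f^{(l+1)}(a)=(K_0-K_1)f(a)\ge(c-Cd^{-1/20})\,\delta(a).$$

Let $l\to\infty$ and use $\lambda_-\le Cr/d$. ∎

### A.3 Proof of Lemma 3

Let $\nu$ be the sum of the two uniform distributions on $\Omega$, and let $\nu_n$ give mass $1/n$ to each data point. Set

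$$k_t(x,y)=g(\langle x,y\rangle,tT(x))+g(\langle x,y\rangle,tT(y)).$$

Each use of Hoeffding's inequality below is conditional on at most two data points and is followed by a union bound. The total failure probability is $O(n^{-2})$.

**Step 1, removal of the random thresholds.** The function $t\mapsto\nu\{y:|\langle x,y\rangle|\ge tT(x)\}$ equals $\alpha$ at $t=1$ and has slope at most $-c$ near $1$. Hoeffding's inequality therefore gives

$$k_{1+C\rho}(x_i,x_j)\le A_{ij}\le k_{1-C\rho}(x_i,x_j),\qquad i\ne j.$$

By Lemma 5, $\int k_t(x,y)\,d\nu(y)$ is Lipschitz in $t$. A second application of Hoeffding's inequality shows that, for all $i$,

$$\frac1n\sum_j|A_{ij}-k_1(x_i,x_j)|\le C\rho,\qquad\frac{\hat D_{ii}}n=D(x_i)+O(\rho).$$

Let $\tilde k(x,y)=k_1(x,y)/\sqrt{D(x)D(y)}$. This bounded kernel defines operators $M$ on $L^2(\nu)$, $M_n$ on $L^2(\nu_n)$, and $J:L^2(\nu_n)\to L^2(\nu)$. The matrix $\hat M-M_n$ is symmetric with absolute row sums $O(\rho)$. Its norm on both $L^2(\nu_n)$ and $L^\infty(\nu_n)$ is thus $O(\rho)$.

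**Step 2, comparison of eigenvectors.** The top two orthonormal eigenfunctions of $M$ are bounded by $Cd$. By Hoeffding's inequality, their restrictions to the data are orthonormal up to $O(d^2\rho)$ and satisfy the eigenvalue equations for $\hat M$ up to $O(d\rho)$. So the second eigenvalue $\hat\lambda$ of $\hat M$ is at least $\lambda_2-Cd^2\rho$.

The operators $MJ-JM_n$ and $J^*J-M_n^2$ both have the kernel

$$E(x,y)=\int\tilde k(x,z)\tilde k(z,y)\,d(\nu-\nu_n)(z).$$

Hoeffding's inequality gives $|E(x_i,x_j)|\le C\rho$ for all $i,j$. Combined with Fubini's theorem and Markov's inequality, it also gives $\|E(\cdot,x_j)\|_{L^2(\nu)}\le C\rho$ for all $j$.

Scale $\hat u_1$ and $\hat u_2$ to unit norm in $L^2(\nu_n)$. The eigenvalue equation gives $\|\hat u_2\|_\infty\le Cd$. For $u=J\hat u_2/\hat\lambda$, the preceding estimates yield

$$\|u\|_2^2=1+O(d^2\rho),\qquad\|(M-\hat\lambda)u\|_2\le Cd\rho,\qquad Mu(x_i)=\hat\lambda\hat u_{2,i}+O(d^2\rho).$$

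Let $u'$ be the projection of $u$ onto the eigenspaces of $M$ with eigenvalue at least $\lambda_2-\kappa/d$. Then $\|u-u'\|_2\le C_\kappa d^2\rho$. The function $u''=Mu'/\hat\lambda$ lies in the same span, is bounded by $Cd$, and satisfies

$$\|u''-u\|_2\le C_\kappa d^3\rho,\qquad \max_i|u''(x_i)-\hat u_{2,i}|\le C_\kappa d^3\rho.$$

Let $u_1\propto\sqrt D$ be the top unit eigenfunction of $M$. Then $\hat u_{1,i}=u_1(x_i)+O(\rho)$, and hence

$$\langle u,u_1\rangle_\nu=\langle\hat u_2,u_1\rangle_{\nu_n}/\hat\lambda=O(d\rho).$$

Thus $u''/u_1$ has weighted mean $0$ and variance $1$, and agrees with $\hat f$ on the data, all up to $C_\kappa d^3\rho$. Centering and normalizing it changes its values by at most $C_\kappa d^4\rho$ and produces $F$. ∎

### A.4 Proof of Lemma 4

The hypothesis implies $\mathbb EW=1$ and $1\le\sigma^2\le2$. It also implies $W>0$ almost surely, since $\mathbb E(y-W)_+\le y^2/2$. Write $Y(W/\sigma)=(\cos\phi,\sin\phi)$ and $t(y)=-\log(1-y)$.

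If $\psi$ is concave and increasing and the event $B$ has probability $x$, then

$$\mathbb E[\psi(W)1_B]\ge x\psi(t(x))-\mathbb E\big(\psi(t(x))-\psi(W)\big)_+\ge\int_0^x\psi(t(y))\,dy.\tag{16}$$

In particular, $\mathbb E[W\mid B^c]\le1+t(x)$. Letting $x\to1$ and taking a lower Riemann sum with ten equal steps, we also get

$$m_0:=\mathbb E\sin\phi\ge\int_0^1\frac{t(y)}{\sqrt{2+t(y)^2}}\,dy>0.4.$$

The squared Lipschitz constant of $z\mapsto(1+z^2)^{-1/2}$ is $4/27$, and $\mathrm{Var}(W/\sigma)\le1/2$. Hence $\mathrm{Var}\cos\phi\le2/27<m_0^2/2$.

An optimal partition maximizes the between-cluster variance $\mathcal G$. The partition by sign has $\mathcal G=m_0^2$. The first coordinate contributes at most $\mathrm{Var}\cos\phi$ to $\mathcal G$. The difference $w$ of two optimal centers, suitably ordered, therefore satisfies $|w_1|<w_2$. Consequently, $w^TY(z)-w_1$ has the sign of $z$. The optimal clusters are separated by a line orthogonal to $w$, so one of them contains points of one sign only.

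By symmetry, we may assume that this cluster consists of the points $Y(W/\sigma)$ on an event $B^c$. Let $x=\mathrm P[B]$. It remains to show that $\mathcal G<m_0^2$ for $0<x<1$.

Put $e_B=\mathbb E[1_B\sin\phi]$, and let $(\bar c,\bar s)$ be the mean of $(\cos\phi,\sin\phi)$ given $B^c$. Then $m_0=(1-x)\bar s+e_B$ and

$$(1-x^2)\mathcal G=(1-x)^2\bar s^2+(1-x)^2\big(x(1-\bar c)-\mathbb E[1_B(1-\cos\phi)]\big)^2.$$

Since $0\le1-\cos\phi\le\sin\phi$, the last square is at most $x^2(1-\bar c)^2+e_B^2$.

The function $h(z)=z/(1+\sqrt{1+z^2})$ is concave and increasing for $z\ge0$, and $h(W/\sigma)=\tan(\phi/2)$. Moreover, $\sin^2\phi+(1-\cos\phi)^2=2\sin\phi\tan(\phi/2)$. The triangle, Cauchy–Schwarz, and Jensen inequalities give

$$\bar s^2+(1-\bar c)^2\le2\bar s\,h\Big(\frac{1+t(x)}\sigma\Big).$$

Substituting these bounds and using $\bar s\le1$, we find that $\mathcal G<m_0^2$ follows from

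$$\frac{(1+x)e_B}{x^2}+\frac{e_B^2}{x(1-x)}>h\Big(\frac{1+t(x)}\sigma\Big).\tag{17}$$

As $t(y)^2\ge y^2(1+y)$, we have $t(y)/\sqrt{\sigma^2+t(y)^2}\ge y/\sigma$ whenever $y(1+y)\le\sigma^2$. By (16), $e_B\ge x^2/(2\sigma)$ for $x\le0.6$. Replacing $\sigma^2$ by $2$ gives $e_B\ge x^2/\sqrt8$ for all $x$.

For $x\le0.6$, put $z=1+t(x)\le1+x+x^2$. Then

$$(1+x)\big(1+\sqrt{1+z^2/2}\big)\ge(1+x)(1.7+z/2)>2z,$$

so the first term in (17) suffices.

For $x\ge0.6$, the left side of (17) is at least $l(x)=(1+x)/\sqrt8+x^3/(8(1-x))$, and the right side is at most $u(x)=h(1+t(x))<1$. Both functions increase, and

$$l(0.6)>0.63>u(0.65),\quad l(0.65)>0.68>u(0.75),\quad l(0.75)>0.82>u(0.9),\quad l(0.9)>1.$$

This proves (17). ∎

## Appendix B: Proof of Theorem 2 and Corollary 1

Condition (3) says that $r\ge4+\epsilon$, so $\Lambda\ge2+\epsilon/2$. By (8) and by (7) with $k=5$, the probability that some point is misclassified is at most

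$$\frac1n+Cn\eta^{5/2}=\frac1n+Cd^{10}n^{-1/4}(\log n)^{5/4}.$$

For $n\ge d^{50}$ and large $d$, this is at most $n^{-1/25}$.

In Corollary 1, all $s_i$ equal $(4-\epsilon)/d>0$. Such subspaces exist in $\mathbb R^{2d}$ and do not intersect. For large $d$, we have $\Lambda=r/(2-r/d)\le2-\epsilon/4$, and Theorem 1(b) applies. ∎

## Appendix C: Proof of Theorem 3

Let $S_1$ and $S_2$ have dimension $d$ and principal cosines $4/\sqrt d,0,\dots,0$. Let $S_3$ be a plane orthogonal to both. Set

$$q=40^d,\qquad n_1=n_2=n=6q,\qquad n_3=n^3,$$

and let $d\to\infty$. Condition (1) holds because $12\pi<40$. Since $\log N\le12d$, the largest affinity is $4/d\le48/\log N$. Almost surely, no edge leaves $\mathcal X_3$.

**Step 1, a false connection.** The cap $\{a_1\ge0.9\}$ has measure at least $3^{-d}$. With probability tending to one, there are thus $x\in\mathcal X_1$ and $y\in\mathcal X_2$ with $\langle x,y\rangle>3/\sqrt d$.

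Within $S_1$, an inner product exceeds $3/\sqrt d$ in absolute value with probability at most $1/9$. By Hoeffding's inequality, with probability tending to one, every point of $\mathcal X_1$ has fewer than $q$ such partners in $\mathcal X_1$. So some edge joins $\mathcal X_1$ to $\mathcal X_2$.

**Step 2, the spectrum of $I-\hat M$.** A connected component of the graph on $\mathcal X_1\cup\mathcal X_2$ has at most $2n$ vertices, total degree at most $n^2$, and edge weights at least $e^{-\pi}$. Consider a function on it with degree-weighted mean zero and maximum modulus $1$. It changes by at least $1$ along some path, so its Dirichlet energy is at least $e^{-\pi}/(2n)$. Hence the nonzero eigenvalues of $I-\hat M$ on $\mathcal X_1\cup\mathcal X_2$ are at least $cn^{-3}$.

Number the points of $\mathcal X_3$ cyclically by their angle modulo $\pi$. Edges join indices at cyclic distance at most $q$, and degrees lie in $[e^{-\pi}q,3q]$. On the span of $1$, $\cos(2\pi i/n_3)$, and $\sin(2\pi i/n_3)$, the Rayleigh quotient is therefore $O((q/n_3)^2)=O(n^{-4})$. So the three smallest eigenvalues of $I-\hat M$ are $O(n^{-4})$.

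It follows that each eigenvector used in Step 4, restricted to a component of $\mathcal X_1\cup\mathcal X_2$, is a multiple of $\hat D^{1/2}\mathbf 1$. The two endpoints of the false connection have the same normalized row and are assigned to the same cluster. ∎

## Appendix D: Supplementary results

**Fact D1** ([16, Ch. 2]). Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$ on $\mathbb S^{d-1}$, and let $G_k$ be the Gegenbauer polynomial with $G_k(1)=1$. In particular, $G_2(z)=(dz^2-1)/(d-1)$. For a bounded function $h$, a unit vector $u$, and a harmonic $f_k$ of degree $k$,

$$\mathbb E_b[h(u^Tb)f_k(b)]=\gamma_kf_k(u),\qquad\gamma_k=\mathbb E[h(b_1)G_k(b_1)],\qquad\sum_kN_k\gamma_k^2=\mathbb Eh(b_1)^2.$$

Furthermore, $\mathbb EG_k(b_1)^2=1/N_k$ and $G_k(z)=\mathbb E(z+\mathrm i\sqrt{1-z^2}\,y_1)^k$, with $y$ uniform on $\mathbb S^{d-2}$. Hence $|G_k(z)|\le C(z^6+d^{-3})$ for all $k\ge6$.

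**Fact D2** ([17, Ch. 5], [18]). A nonzero polynomial $p$ of degree at most $2$ in a Gaussian vector satisfies $\|p\|_4\le3\|p\|_2$ and $\mathrm P[|p|\le x\|p\|_2]\le C\sqrt x$. By homogeneity, both bounds hold with absolute constants for quadratic forms on $\mathbb S^{d-1}$.

**Fact D3** ([19, Chs. 12–13]). Let $\mathcal F$ be a linear space of functions of dimension $k$. For $n$ i.i.d. points, with probability at least $1-n^{-2}$, the empirical and true probabilities of all sets $\{f\le y\}$, $f\in\mathcal F$, $y\in\mathbb R$, differ by at most $C\sqrt{k(\log n)/n}$.

**Fact D4** (Landau–Kolmogorov inequality). On the unit ball of $\mathbb R^d$, for $i<j$ and $0<h\le1$,

$$\sup\|\nabla^iF\|\le C_j\big(h^{-i}\sup|F|+h^{j-i}\sup\|\nabla^jF\|\big),$$

with $C_j$ independent of $d$. To see this, take the Taylor polynomial of degree $j-1$ at $v$. It is bounded by $\sup|F|+h^j\sup\|\nabla^jF\|$ on the ball with center $(1-h/2)v$ and radius $h/2$. Equivalence of norms for univariate polynomials, applied along lines, bounds it on the doubled ball and then bounds its derivatives at $v$.

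## References

[1] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, 2015; arXiv:1307.4891.

[2] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[3] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, 2012.

[4] R. Heckel, E. Agustsson, and H. Bölcskei, "Neighborhood selection for thresholding-based subspace clustering," *Proc. ICASSP*, 2014.

[5] G. Li and Y. Gu, "Theory of spectral method for union of subspaces-based random geometry graph," *Proc. ICML*, 2021.

[6] P. Wang, H. Liu, A. M.-C. So, and L. Balzano, "Convergence and recovery guarantees of the K-subspaces method for subspace clustering," *Proc. ICML*, 2022.

[7] A. Kammoun and R. Couillet, "Covariance discriminative power of kernel clustering methods," *Electron. J. Statist.*, 2023.

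[8] N. García Trillos, P. He, and C. Li, "Large sample spectral analysis of graph-based multi-manifold clustering," *J. Mach. Learn. Res.*, 2023.

[9] B. Nadler and M. Galun, "Fundamental limitations of spectral clustering," *Proc. NIPS*, 2006.

[10] E. Abbe, J. Fan, K. Wang, and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.*, 2020.

[11] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.*, 2010.

[12] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, "Linearized two-layers neural networks in high dimension," *Ann. Statist.*, 2021.

[13] U. von Luxburg, M. Belkin, and O. Bousquet, "Consistency of spectral clustering," *Ann. Statist.*, 2008.

[14] D. Pollard, "Strong consistency of k-means clustering," *Ann. Statist.*, 1981.

[15] A. Y. Ng, M. I. Jordan, and Y. Weiss, "On spectral clustering: Analysis and an algorithm," *Proc. NIPS*, 2001.

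[16] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[18] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

[19] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
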